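# The Critical Acceptance Threshold of Trust-Region Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region framework of Zhao, Li and Wen accepts a trial policy when the actual increase of the total expected reward is at least $\beta_0$ times the predicted increase. We ask for which $\beta_0$ some choice of radii gives a dimension-free iteration bound. We consider finite Markov decision processes with discount factor $\gamma$, unparameterized policies, exact evaluations and exactly solved subproblems. Let $H=1/(1-\gamma)$. For the total variation distance and $\gamma>1/2$, the critical value of $\beta_0$ lies between $1/(1+\gamma H^2)$ and $1/(1+\gamma^2H^2)$. For the Kullback–Leibler divergence, it is of order $(1-\gamma)^2$ as $\gamma\to1$. Below our lower estimates, an explicit radius rule is never rejected and converges at a dimension-free linear rate. Above our upper estimates, there are two-action problems on which every radius rule needs a number of iterations linear in the number of states, even if the rule knows the whole problem. These problems have nonuniform initial distributions. For uniform ones, we obtain a logarithmic lower bound.

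## 1. Introduction

Policy-based methods in reinforcement learning improve a policy by maximizing a local model of the total expected reward. Trust region policy optimization (TRPO) [11] restricts this maximization to policies within a fixed average distance of the current one. Zhao, Li and Wen [14] add the classical safeguards of nonlinear programming. They vary the radius, and they accept a trial point only if the ratio of actual to predicted increase reaches a threshold $\beta_0$. For unparameterized policies and the total variation (TV) distance, they prove convergence to the optimal value. Their theorem gives no rate, and their estimate of the ratio deteriorates with the smallest initial probability of a state.

Much stronger guarantees are known for methods without an acceptance test. Policy iteration contracts the error by the factor $\gamma$, whatever the number of states and the initial distribution (see [10]). The natural policy gradient method also has a rate independent of these quantities [2]. Policy mirror descent with adaptive step sizes attains the rate $\gamma$ [6]. The closest work is that of Song, He, Ding and Zhao [12] on Wasserstein trust regions, which include the TV case. They express the update through the Lagrange multiplier of the constraint and prove global convergence when this multiplier decays. None of these results asks whether the steps would pass a ratio test.

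The known lower bounds concern other obstacles. Those for mirror descent and natural gradients [6, 3] match dimension-free upper bounds. The exponential bound in [9] is caused by the softmax parameterization. In smooth nonconvex optimization, Jiang, Marumo, Jiang and Takeda [5] quantify the cost of adapting the radius to unknown parameters, using examples in which every ratio equals one.

In this paper, we determine how far the convergence theorem of [14] can be strengthened toward a dimension-free bound when the radius rule may be redesigned freely. The answer depends on whether $\beta_0$ is below or above a critical value of order $(1-\gamma)^2$.

* For the TV distance and $\gamma>1/2$, we locate the critical value within a factor $1/\gamma$. When $\gamma=0.99$, it lies between $1/9901$ and $1/9802$. The threshold $\beta_0=0.1$ is already too large for every $\gamma>3/4$.
* For the Kullback–Leibler (KL) divergence, which is used in the experiments of [14], we locate it within an absolute factor as $\gamma\to1$.

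The lower bounds count only successful iterations. They hold for all radii and all choices among exact solutions of the subproblem, so the acceptance test itself is what prevents dimension-free convergence. To our knowledge, no such obstruction was known.

Section 2 states the problem. Section 3 gives a dimension-free method for small $\beta_0$. Section 4 constructs the hard instances and derives the critical threshold.

## 2. Preliminaries

### 2.1. Notations

A Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ always has finitely many states and actions, $|r|\le1$, $\gamma\in(0,1)$, and $\rho_0(s)>0$ for all $s$. We write $H=1/(1-\gamma)$.

A policy $\pi$ has value functions $V_\pi,Q_\pi$, advantage $A_\pi=Q_\pi-V_\pi$, and total expected reward $\eta(\pi)=\sum_s\rho_0(s)V_\pi(s)$. The optimal values are $V^*$ and $\eta^*$, and $\mathcal T$ is the optimal Bellman operator. The visitation frequency $\rho_\pi(s)=\sum_t\gamma^t\mathbb P(s_t=s\mid\pi)$ has total mass $H$ and satisfies
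$$\rho_\pi(s')=\rho_0(s')+\gamma\sum_{s,a}\rho_\pi(s)\pi(a|s)P(s'|s,a).\tag{2.1}$$

For a step from $\pi$ to $\pi'$, put $g(s)=\sum_a\pi'(a|s)A_\pi(s,a)$. The predicted and actual increases are
$$\mathrm{Pred}=\sum_s\rho_\pi(s)g(s),\qquad \mathrm{Ared}=\eta(\pi')-\eta(\pi)=\sum_s\rho_{\pi'}(s)g(s).$$
The last equality comes from the identity $V_{\pi'}-V_\pi=(I-\gamma P_{\pi'})^{-1}g$ of [7], which also shows that
$$g\ge0\quad\Longrightarrow\quad V_{\pi'}\ge V_\pi+g.\tag{2.2}$$

### 2.2. The optimization model

Let $D$ be either $D_{TV}(p,q)=\frac12\sum_a|p(a)-q(a)|$ or $D_{KL}(p,q)=\sum_ap(a)\log\frac{p(a)}{q(a)}$. Given $\pi$ and a radius $\delta>0$, the subproblem of [14] is
$$\max_{\pi'}\ \mathrm{Pred},\quad\text{s.t.}\quad\sum_s\rho_\pi(s)D(\pi(\cdot|s),\pi'(\cdot|s))\le\delta.\tag{2.3}$$
Fix $\beta_0\in(0,1)$. An iteration is *successful* if the chosen solution satisfies $\mathrm{Ared}\ge\beta_0\mathrm{Pred}$, and then $\pi'$ replaces $\pi$. Otherwise the policy is kept. In [14], the next radius is a multiple of $\delta$ determined by the ratio. We allow it to be arbitrary.

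**Definition 2.1 (Critical Threshold).** For an MDP and an initial policy, consider the least number of successful iterations that can reach $\eta^*-\eta(\pi)\le\epsilon H$, over all radii and all solutions of (2.3). Let $K(\beta_0,\epsilon)$ be its supremum over all MDPs with discount factor $\gamma$ and all initial policies. The critical threshold is
$$\beta_D(\gamma)=\sup\{\beta_0\in(0,1):K(\beta_0,\epsilon)<\infty\text{ for every }\epsilon>0\}.$$

Note that $K$ is nondecreasing in $\beta_0$.

### 2.3. Related algorithms

As in [12], we describe the solutions of (2.3) by a multiplier. For $\lambda\ge0$, we call $\pi'$ a *$\lambda$-step* from $\pi$ if, at every state,
$$\pi'(\cdot|s)\in\arg\max_p\Big\{\sum_ap(a)A_\pi(s,a)-\lambda D(\pi(\cdot|s),p)\Big\}.\tag{2.4}$$
Here $0\cdot\infty=0$, so a $0$-step is a step of policy iteration.

Problem (2.3) is convex, $\pi$ is strictly feasible, and $\rho_\pi>0$. By Lagrange duality, every solution is a $\lambda$-step for some $\lambda\ge0$. Conversely, let $\lambda>0$ and let $\pi'\ne\pi$ be a $\lambda$-step. Take $\delta$ equal to the value of the constraint function at $\pi'$. Then $\pi'$ solves (2.3). Every other solution also maximizes the Lagrangian, so it is a $\lambda$-step with the same $\lambda$.

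## 3. A Dimension-Free Trust Region Method

### 3.1. Algorithmic Framework

Set $(C_1,C_2)=(1,1)$ for the TV distance and $(C_1,C_2)=(3,4)$ for the KL divergence. Suppose that
$$\beta_0<\frac1{C_1+C_2\gamma H^2},\qquad\text{so that}\qquad\kappa:=\frac{C_2\gamma H^2\beta_0}{1-C_1\beta_0}\in(0,1).\tag{3.1}$$

**Algorithm 3.1.** For $k=0,1,\dots$:

1. Compute $b_k=\max_{s,a}A_{\pi_k}(s,a)$, and stop if $b_k=0$.
2. Compute a $\lambda_k$-step $\bar\pi$ from $\pi_k$, where $\lambda_k=\kappa b_k/H$.
3. Set $\delta_k=\sum_s\rho_{\pi_k}(s)D(\pi_k(\cdot|s),\bar\pi(\cdot|s))$.
4. Take any solution of (2.3) with radius $\delta_k$, such as $\bar\pi$, and apply the acceptance test.

### 3.2. Theoretical Analysis

We begin with the properties of a step at one state.

**Lemma 3.1.** Let $\pi'$ be a $\lambda$-step from $\pi$. Fix a state and omit it from the notation.

1. We have $g\ge\lambda D(\pi,\pi')\ge0$ and $g\ge\max_aA_\pi(a)-\lambda$.
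2. If $\pi(a_0)=1$ and $A_\pi(a)<\lambda$ for all $a\ne a_0$, then $\pi'=\pi$ at this state.
3. Let $D=D_{KL}$ and $\lambda>0$. Put $X(a)=\pi(a)/\pi'(a)$, with $X(a)=0$ if $\pi(a)=0$. Then $A_\pi(a)+\lambda X(a)\le g+\lambda$, with equality if $\pi'(a)>0$. Moreover, $g=\lambda\sum_a\pi'(a)(X(a)-1)^2$.

*Proof.* In statement 3, the support of $\pi'$ contains that of $\pi$, so $\sum_a\pi'(a)X(a)=1$. The optimality conditions give a number $\nu$ such that $A_\pi(a)+\lambda X(a)\le\nu$, with equality on the support of $\pi'$. Averaging under $\pi'$ gives $\nu=g+\lambda$. Averaging under $\pi$ gives $\nu=\lambda\sum_a\pi'(a)X(a)^2$. This proves statement 3.

The first inequality of statement 1 follows by comparing with $p=\pi$ in (2.4). The second is clear for $\lambda=0$, and for KL it follows from statement 3. For TV, $\pi'$ gives no mass to an action whose advantage is below $\max_aA_\pi(a)-\lambda$, since moving that mass to a greedy action would increase the objective.

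In statement 2, both distances satisfy $D(\pi,p)\ge1-p(a_0)$. The objective is therefore at most $\sum_{a\ne a_0}p(a)(A_\pi(a)-\lambda)$, which is negative unless $p=\pi$. ∎

Next we bound the ratio in terms of the multiplier. The TV part refines the comparison of visitation frequencies in [1]. The KL part is in the spirit of chain rules for the Hellinger distance [4]. For related additive bounds on the surrogate error, see [11, 8].

**Lemma 3.2.** Every $\lambda$-step with $\lambda>0$ satisfies
$$\mathrm{Pred}\le\Big(C_1+\frac{C_2\gamma H\|g\|_\infty}{\lambda}\Big)\mathrm{Ared}.$$
For TV, this holds for every step with $g(s)\ge\lambda D_{TV}(\pi(\cdot|s),\pi'(\cdot|s))$ at all states.

*Proof.* Write $\rho=\rho_\pi$ and $\rho'=\rho_{\pi'}$. Let $\Psi(x,x')=\min(x,x')$ and $c=1$ for TV. Let $\Psi(x,x')=2xx'/(x+x')$, $\Psi(0,0)=0$ and $c=2$ for KL. We claim that at each state
$$\sum_a\Psi(\rho\pi(a),\rho'\pi'(a))\ge\Psi(\rho,\rho')-c\rho'g/\lambda.\tag{3.2}$$
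For TV, the left side is at least $\min(\rho,\rho')(1-D_{TV})$, and $D_{TV}\le g/\lambda$. For KL, put $z=\rho/\rho'$. The left side equals $2\rho'\sum_a\pi'(a)\big(1-\frac1{1+zX(a)}\big)$, and
$$\frac1{1+zX}=\frac1{1+z}-\frac{z(X-1)}{(1+z)^2}+\frac{z^2(X-1)^2}{(1+z)^2(1+zX)}.$$
Under $\pi'$, the middle term has mean zero. The last term has mean at most $g/\lambda$ by Lemma 3.1. This proves (3.2).

The function $\Psi$ is concave and positively homogeneous, hence superadditive. Applying it to (2.1) for the two policies and summing gives
$$\sum_s\Psi(\rho,\rho')\ge1+\gamma\sum_{s,a}\Psi(\rho\pi,\rho'\pi')\ge1+\gamma\sum_s\Psi(\rho,\rho')-\frac{c\gamma}\lambda\mathrm{Ared}.$$
Thus $H-\sum_s\Psi(\rho,\rho')\le c\gamma H\,\mathrm{Ared}/\lambda$. For TV, the left side equals $\sum_s(\rho-\rho')_+$. For KL, we have $(\rho-3\rho')_+\le\rho+\rho'-2\Psi$, because $\Psi\le2\rho'$ and $\Psi\le(\rho+\rho')/2$. In both cases,
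$$\sum_s(\rho-C_1\rho')_+\le C_2\gamma H\,\mathrm{Ared}/\lambda.$$
Finally, $g\ge0$ implies $\mathrm{Pred}\le C_1\mathrm{Ared}+\|g\|_\infty\sum_s(\rho-C_1\rho')_+$. ∎

**Theorem 3.3 (Convergence).** Under (3.1), every iteration of Algorithm 3.1 is successful, and
$$\|V^*-V_{\pi_k}\|_\infty\le\Big(1-\frac{1-\kappa}H\Big)^k\|V^*-V_{\pi_0}\|_\infty.$$
In particular, $K(\beta_0,\epsilon)\le\lceil\frac H{1-\kappa}\log\frac2\epsilon\rceil$ for $\epsilon<2$.

*Proof.* By Section 2.3, the trial point is a $\lambda_k$-step. Since $\|g\|_\infty\le b_k$, Lemma 3.2 gives
$$\mathrm{Pred}\le(C_1+C_2\gamma H^2/\kappa)\mathrm{Ared}=\mathrm{Ared}/\beta_0.$$
The rest is the usual comparison with policy iteration, as in [6, 12]. Let $e_k=\|V^*-V_{\pi_k}\|_\infty$. Lemma 3.1 and (2.2) give $V_{\pi_{k+1}}\ge\mathcal TV_{\pi_k}-\lambda_k$, so $e_{k+1}\le\gamma e_k+\lambda_k$. Since $\mathcal TV_{\pi_k}\le V^*$, we have $b_k\le e_k$, and the contraction follows. The bound on $K$ uses $e_0\le2H$. ∎

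## 4. Lower Bounds for All Radius Rules

Call a step *admissible* if it is a $\lambda$-step for some $\lambda\ge0$ and $\mathrm{Ared}\ge\beta_0\mathrm{Pred}$. Every successful iteration is admissible, so it suffices to count admissible steps.

Both constructions contain a long chain along which value propagates slowly, a standard device in lower bounds [6, 9]. A step with a small multiplier would improve the whole chain at once. The new ingredient makes every such step fail the test. Most of its predicted increase comes from a *trap* state, while a much smaller improvement at an upstream *decoy* diverts the trajectories from the trap. An accepted step may use up the current traps, but it then advances the chain and activates new traps of greater weight.

Each state has two actions, *old* and *new*. We write $y(s)=\pi(\text{new}|s)$ and call $\Delta(s)=Q_\pi(s,\text{new})-Q_\pi(s,\text{old})$ the *gap*. A state is *untouched* if $y=0$. Primes refer to the policy after a $\lambda$-step. From (2.4) and Lemma 3.1, we have four rules.

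* **(R1)** An untouched state with $\Delta<\lambda$ remains untouched.
* **(R2)** If $\Delta>0$, then $y'\ge y$ and $1-y'\le\lambda/\Delta$.
* **(R3)** For TV, if $\Delta>\lambda$, then $y'=1$.
* **(R4)** For KL, if $\lambda>0$ and $y<1$, then $\frac{1-y}{1-y'}\ge\frac\Delta\lambda+\frac y{y'}$, where $0/0=0$.

Unspecified transition probability leads to an absorbing sink with zero reward. The distribution $\rho_0$ is proportional to given *weights*. We prescribe the weights of certain *entry states*, which have no incoming transitions. All other states have arbitrary positive weights with sum at most $1$. We omit the normalizing constant when comparing $\mathrm{Ared}$ with $\mathrm{Pred}$.

The initial policies have nonnegative values. By (2.2), every policy considered below has $0\le V_\pi\le H$.

### 4.1. Total Variation Distance

Let $\gamma>1/2$, $\Gamma=\gamma H=H-1>1$, and $\beta_0>1/(1+\Gamma^2)$. Choose $\mu\in(1,\Gamma)$ with $\mu/(\mu+\Gamma^2)<\beta_0$. Then choose a positive rational $\zeta<\min(1/6,1/H)$ and an integer $d$ such that
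$$(1-2\zeta)\mu>1,\qquad\mu+3\zeta H<\beta_0(1-2\zeta)(\mu+\Gamma^2),\qquad(1+\zeta)^{d-1}\ge1/\zeta.\tag{4.1}$$

Besides the sink, the MDP has an absorbing state $t_0$ with reward $1$. For $j=1,\dots,N$, it has a trigger $t_j$, a trap $h_j$ and a decoy $f_j$. We set $t_j=t_0$ for $j<0$.

| State | Old action (reward $0$) | New action |
|---|---|---|
| $t_j$ | go to the sink | reward $1-\zeta j/N$; go to $t_{j-d}$ |
| $h_j$ | stay at $h_j$ | reward $-\zeta$; go to $t_j$ |
| $f_j$ | go to $h_j$ | reward $-\zeta$; go to $t_j$ with probability $\mu/\Gamma$ |

The entry states are the $f_j$, with weights $w_j=(1+\zeta)^j$. For $d\le p\le N$, a policy has *front $p$* if

* $y(t_j)=1$ for $j\le p$, and $t_j$ is untouched for $j\ge p+2$;
* $f_j$ and $h_j$ are untouched for $j\ge p-d+2$.

The initial policy plays new at $t_1,\dots,t_d$ and old elsewhere, so it has front $d$. By (4.1),
$$W_p:=\sum_{j=p-d+2}^pw_j\ge\frac{1-\zeta}\zeta w_{p+1},\qquad\sum_{j=0}^{p-d+1}w_j\le\frac{w_{p-d+2}}\zeta\le w_{p+1}.\tag{4.2}$$

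The first lemma excludes small multipliers.

**Lemma 4.1.** If $\pi$ has front $p<N$, then no $\lambda$-step with $\lambda\le1$ is admissible.

*Proof.* Let $p-d+2\le j\le p$. Then $V_\pi(t_j)\ge(1-\zeta)H$ and $V_\pi(f_j)=V_\pi(h_j)=0$. Hence
$$\Delta(f_j)\ge(1-2\zeta)\mu>1,\qquad\Delta(h_j)\ge(1-2\zeta)\Gamma>1.$$
Both states switch completely by (R3). Since $\rho_\pi(h_j)\ge\Gamma\rho_0(f_j)$ and $g\ge0$ everywhere,
$$\mathrm{Pred}\ge(1-2\zeta)(\mu+\Gamma^2)W_p.$$

We bound $\mathrm{Ared}$ by summing value increases against the weights. Each decoy just considered has value at most $\mu$ after the step. For $j\ge p+2$, both $f_j$ and $h_j$ have gap $-\zeta$, so they stay untouched and keep value zero. By (4.2), the remaining states have total weight at most $2w_{p+1}\le3\zeta W_p$, and each gains at most $H$. Therefore $\mathrm{Ared}\le(\mu+3\zeta H)W_p<\beta_0\mathrm{Pred}$. ∎

The other steps move the front by a bounded amount.

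**Lemma 4.2.** If $\pi$ has front $p\le N-d-1$, then every $\lambda$-step with $\lambda>1$ gives a policy with a front $p'\in[p,p+d+1]$.

*Proof.* The gap at $t_j$ is $U_j=1-\zeta j/N+\gamma V_\pi(t_{j-d})>0$, and $V_\pi(t_j)=y(t_j)U_j$. The sequence $y(t_j)$ is nonincreasing. By induction on $j$, the sequence $V_\pi(t_j)$ is nonincreasing and $U_j$ is strictly decreasing. Moreover,
$$U_j\ge(1-\zeta)H>\Gamma\quad(j\le p+d),\qquad U_j<1\quad(j\ge p+d+2).$$
Let $\ell\le p+d+1$ be the number of indices with $U_j>\lambda$, and put $p'=\max(p,\ell)$. By (R2) and (R3), $y'(t_j)=1$ for $j\le p'$. For $j\ge p'+2$, the trigger $t_j$ is untouched and $U_j<\lambda$, so it remains untouched.

For $j\ge p-d+2$, the gaps at $f_j$ and $h_j$ are smaller than $\Gamma$. If $\lambda\ge\Gamma$, all these states remain untouched. If $\lambda<\Gamma$, then $p'\ge p+d$, so we only need to check $j\ge p+2$. For these indices the gaps are negative, and (R1) applies again. ∎

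**Theorem 4.3.** Let $D=D_{TV}$, $\gamma>1/2$ and $1/(1+\gamma^2H^2)<\beta_0<1$. There is an integer $d=d(\gamma,\beta_0)$ with the following property. For each $T\ge1$, there are a two-action MDP with $3T(d+1)+2$ states and a deterministic initial policy such that every policy reached in fewer than $T$ admissible steps has $\eta^*-\eta(\pi)>H/8$.

*Proof.* Take $N=T(d+1)$. By Lemmas 4.1 and 4.2, after $k<T$ steps the policy has a front $p\le d+k(d+1)<N$. Hence $V_\pi(f_j)=0$ for $j\ge N-d+2$. The total weight is at most $w_{N+1}/\zeta$, so by (4.2) these states have initial probability at least $1-\zeta$. Playing old at $f_j$ and new afterwards gives $V^*(f_j)\ge(1-2\zeta)\gamma\Gamma$. Thus
$$\eta^*-\eta(\pi)\ge(1-3\zeta)\gamma^2H>H/8.\qquad∎$$

### 4.2. Kullback–Leibler Divergence

A KL step switches many states partially, so the order of the gaps no longer determines a sharp front. We restore one by giving each trigger a self-loop. A probability $1/H$ of the new action then yields half of that action's value.

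Let $H\ge10^4$, and set
$$d=\lceil\log_2H\rceil,\qquad\theta=0.9,\qquad\omega=\frac H{H+4},\qquad N=Ld,$$
where $L\ge2$ is an integer. Then $\gamma^d\ge0.99$ and $\omega^d\ge\theta$. Besides the sink, the MDP has three parts.

* **Chain.** The state $c_0$ is absorbing with reward $\theta$. At $c_i$, $1\le i\le L$, both actions return to $c_i$ with probability $1-\theta$. Old has reward $0$. New has reward $\theta$ and leads to $c_{i-1}$ with probability $\theta$.
* **Triggers.** *Batch $i$*, $1\le i\le L$, consists of the states $t_j$ with $j=(i-1)d+u$ and $1\le u\le d$. Old stays at $t_j$ with reward $0$. New has reward $\omega^{u-1}$ and leads to each of $c_{i-1}$ and $c_i$ with probability $\omega^{u-1}/2$.
* **Lanes.** *Lane $j$*, $1\le j<N$, consists of decoys $f_{j,1},\dots,f_{j,d}$ followed by a trap $h_j$. Old has reward $0$ and moves to the next state of the lane, or stays at $h_j$. New has reward $-1$. From a decoy it leads to $t_j$ with probability $112/H$, and from the trap it leads to $t_{j+1}$ with probability $1/40$.

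The entry states are the $f_{j,1}$, with weights $2^j$. A lane is *intact* if all its states are untouched, and then their values are zero.

Write $y_i=y(c_i)$, $v_i=V_\pi(c_i)$, $G_i=1+\gamma v_{i-1}$ and $M_i=(G_i+G_{i+1})/2$. The gap at $c_i$ is $\theta G_i$, and
$$v_i=\frac{y_i\theta G_i}{1-\gamma+\gamma\theta}\le v_0=\theta H.$$
Consequently,
$$G_i\ge v_{i-1},\qquad v_i\ge y_iv_{i-1},\qquad G_{i+1}\le1+y_iG_i.\tag{4.3}$$
For $t_j$ in position $u$ of batch $i$, the new action has value $U_j=\omega^{u-1}M_i$. With $y=y(t_j)$,
$$V_\pi(t_j)=\frac{HyU_j}{1+\gamma Hy},\qquad\Delta(t_j)=\frac{U_j}{1+\gamma Hy}.$$
Call the trigger *lit* if $y\ge1/H$. A lit trigger has value at least $U_j/2$, and it stays lit by (R2).

**Lemma 4.4.** If $0<\lambda\le\omega U_j$, then $t_j$ is lit after a $\lambda$-step. In particular, if $0<\lambda\le\theta M_i$, then all of batch $i$ is lit after the step.

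*Proof.* Suppose that $y\le y'<1/H$, and put $x=Hy<1$. Then $y/y'\ge x$, and (R4) gives
$$1+\frac1{H-1}\ge\frac{1-y}{1-y'}\ge\frac{1+4/H}{1+x}+x\ge1+\frac2H,$$
which is false. The second claim follows from $\omega U_j\ge\omega^dM_i\ge\theta M_i$. ∎

Let $p$ be the largest index with $y(t_p)>0$. For $2\le I\le L$, a policy is in *stage $I$* if the following conditions hold.

* **(a)** The sequence $y_i$ is nonincreasing, $y_i=0$ for $i>I$, and $1-y_{I-k}\le1/(2^k+1)$ for $1\le k<I$.
* **(b)** All batches $i<I$ are lit. If a trigger in batch $i$ has $y>0$, then $y_i\ge1/5$ and the earlier triggers of that batch are lit.
* **(c)** All lanes $j>p-d$ are intact.

The initial policy plays new at $c_1$ and in batch $1$, and old elsewhere. It is in stage $2$.

We record some consequences of being in stage $I$. Condition (a) implies by induction that $v_i$ and $G_i$ are nonincreasing in $i$. By (4.3), for $i\le I$,
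$$G_i\ge v_{i-1}\ge\theta H\prod_{k\ge1}(1+2^{-k})^{-1}\ge\theta H/e\ge0.3H.\tag{4.4}$$
Conditions (a) and (b) imply that $(I-1)d\le p\le Id$ and that every $t_j$ with $j<p$ is lit. Such a trigger belongs to a batch $i\le I$, so
$$\gamma V_\pi(t_j)\ge\gamma\theta G_i/4\ge H/16\qquad(j<p).\tag{4.5}$$

**Lemma 4.5.** If $\pi$ is in stage $I<L$, then every $\lambda$-step with $\lambda\le3$ has $\mathrm{Ared}<10^6H^{-2}\,\mathrm{Pred}$.

*Proof.* Lane $p-2$ is intact, and its trap has gap at least $H/640-1$ by (4.5). Lemma 3.1 gives $g(h_{p-2})\ge H/640-4\ge H/1000$. Hence
$$\mathrm{Pred}\ge2^{p-2}\gamma^dH\cdot\frac H{1000}\ge\frac{0.99}{8000}\,2^{p+1}H^2.$$

The new action at a decoy has value at most $111$ under any policy. We bound the value increases in four groups.

* In lanes $j>p$, every gap is $-1$. These lanes remain intact and gain nothing.
* The trap of lane $p$ has gap $-1$ and keeps value zero. The entry of this lane gains at most $111$.
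* In lanes $p-d<j<p$, every decoy has gap at least $6$ by (4.5). By (R2), it retains the old action with probability at most $1/2$. The trap is then reached with probability at most $2^{-d}\le1/H$, so the entry gains at most $112$.
* The remaining states have total weight at most $2^{p-d+1}\le2^{p+1}/H$, and each gains at most $H$.

Thus $\mathrm{Ared}\le113\cdot2^{p+1}$. The claim follows from $113\cdot8000/0.99<10^6$. ∎

**Lemma 4.6.** If $\pi$ is in stage $I<L$, then every $\lambda$-step with $\lambda>3$ gives a policy in stage $I$ or $I+1$.

*Proof.* Put $I'=I+1$ if $\lambda\le\theta G_{I+1}$, and $I'=I$ otherwise. We check the three conditions for stage $I'$.

*Condition (a).* At a two-action state, $y'$ maximizes the strictly concave function $z\mapsto\Delta z+\lambda(y\log z+(1-y)\log(1-z))$. Its derivative is nondecreasing in $y$ and $\Delta$, and therefore so is $y'$. Since $y_i$ and $G_i$ are nonincreasing in $i$, so is $y_i'$. The gap at $c_i$ is $\theta$ for $i\ge I+2$, and (R1) gives $y_i'=0$ for $i>I'$.

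If $I'=I$, the remaining inequalities persist by (R2). Suppose that $I'=I+1$. By (R4), (4.3) and (4.4),
$$1-y_I'\le(1-y_I)\frac{G_{I+1}}{G_I}\le(1-y_I)\Big(y_I+\frac1{G_I}\Big)\le\frac{(1+1/G_I)^2}4\le\frac13.$$
For $i=I-k$ with $1\le k<I$, we have $\theta G_i\ge\lambda$, so (R4) gives
$$1-y_i'\le\frac{1-y_i}{1+y_i}\le\frac1{2^{k+1}+1}.$$
When the old probability is already zero, these bounds follow from (R2).

*Condition (b).* If $I'=I+1$, then $\lambda\le\theta G_{I+1}\le\theta M_I$, and Lemma 4.4 lights batch $I$.

Now let $t_j$ in batch $i$ be untouched before the step but not after it. By (R1), $\lambda\le U_j\le M_i$. Lemma 4.4 then lights the earlier triggers of this batch. If $y_i\ge1/5$, then $y_i'\ge1/5$. Otherwise (4.3) gives $\lambda\le M_i\le\frac12+0.6G_i$. Since $\lambda>3$, this implies $\lambda\le0.72G_i=0.8\,\theta G_i$, and (R2) gives $y_i'\ge1/5$.

*Condition (c).* We have $p'\ge p$, and all gaps in an intact lane are smaller than $H/40$. If $\lambda>H/40$, all intact lanes remain intact.

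Suppose that $\lambda\le H/40$. If $p=(I-1)d$, then $\lambda\le\theta M_I$ by (4.4), and batch $I$ becomes lit. If $p>(I-1)d$, then $y_I\ge1/5$, so $G_{I+1}\ge y_Iv_{I-1}\ge0.06H$. Hence $\theta M_{I+1}\ge0.027H\ge\lambda$, and batch $I+1$ becomes lit. In either case $p'\ge p+d$. The lanes $j>p'-d\ge p$ had only negative gaps, so they remain intact. ∎

**Theorem 4.7.** Let $D=D_{KL}$, $H\ge10^4$ and $10^6/H^2\le\beta_0<1$. For each $T\ge1$, there are a two-action MDP with at most $(T+1)(\lceil\log_2H\rceil+1)^2$ states and a deterministic initial policy such that every policy reached in fewer than $T$ admissible steps has $\eta^*-\eta(\pi)>H/128$.

*Proof.* Take $L=T+1$. There are $2+L+N+(N-1)(d+1)\le L(d+1)^2$ states. By Lemmas 4.5 and 4.6, after $k<T$ steps the policy is in a stage $I\le k+2\le L$. By (c), lane $N-1$ is intact. Its entry has value zero and initial probability at least $1/2$.

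Playing new throughout the chain and at $t_N$ gives $V^*(t_N)\ge\theta^2H$. Therefore
$$V^*(f_{N-1,1})\ge\gamma^d(\gamma\theta^2H/40-1)>H/64,$$
which proves the claim. ∎

### 4.3. The Critical Threshold

The examples use geometric weights and deterministic initial policies. Neither feature is needed to make the iteration count unbounded.

**Corollary 4.8.** For fixed $\gamma$ and $\beta_0$ as in Theorem 4.3 or 4.7, its lower bound of $T$ steps also holds on a two-action MDP with uniform $\rho_0$ and $e^{O(T)}$ states. If the number of actions may grow with $T$, the initial policy can be uniform as well.

*Proof.* Choose an integer $Z=e^{O(T)}$ that exceeds the number of states and clears the denominators of the entry weights. Give every other state weight $1/Z$. Replace each entry of weight $w$ by $Zw$ copies of weight $1/Z$. Entries have no incoming transitions, and the preceding arguments apply to each copy separately. This proves the first claim.

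For the second claim, we show that the set of pairs $(\pi,\pi')$ for which $\pi'=\pi$ or the step is admissible is closed. Consider convergent admissible steps whose multipliers tend to $\lambda\in[0,\infty]$. The acceptance inequality passes to the limit. By Lemma 3.1, the limit has $\pi'=\pi$ if $\lambda=\infty$, and it is a $0$-step if $\lambda=0$. If $0<\lambda<\infty$, compare with a fixed distribution of full support in (2.4) and use lower semicontinuity of $D$. Such distributions approximate the maximum in (2.4), so the limit is a $\lambda$-step.

By compactness, the best value reachable in fewer than $T$ admissible steps is upper semicontinuous in the initial policy. The strict lower bound therefore holds in a neighborhood of the deterministic policy $\pi_0$.

Now replace the action chosen by $\pi_0$ at each state by $m$ identical copies. For large $m$, the uniform policy lies in this neighborhood once the copies are merged. Merging preserves values and does not increase $D$. It preserves $D$ when mass is divided among the copies in the current proportions. Hence admissible steps merge to admissible steps, and the lower bound carries over. ∎

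Theorems 3.3, 4.3 and 4.7 together give the main result.

**Theorem 4.9 (Critical Threshold).** With $H=1/(1-\gamma)$,
$$\frac1{1+\gamma H^2}\le\beta_{TV}(\gamma)\le\frac1{1+\gamma^2H^2}\qquad(\gamma>1/2),$$
$$\frac1{3+4\gamma H^2}\le\beta_{KL}(\gamma)\le\frac{10^6}{H^2}\qquad(H\ge10^4).$$
In particular, $\beta_{TV}(\gamma)=(1+O(1-\gamma))(1-\gamma)^2$ and $\beta_{KL}(\gamma)=\Theta((1-\gamma)^2)$ as $\gamma\to1$.

**Remark 4.10.** For deterministic initial policies and $\beta_0\le1-\gamma$, the linear growth in Theorem 4.3 cannot be improved. Switch one state of largest advantage $b$ to a greedy action. This is the simplex step analyzed in [13, 10]. It is a $b$-step for TV, so Lemma 3.2 bounds its ratio below by $1/(1+\gamma H)=1-\gamma$. It lowers $\sum_s(V^*-V_\pi)(s)$ by at least $b\ge\|V^*-V_\pi\|_\infty/H$. Hence $\lceil2|\mathcal S|H\rceil$ such steps halve the maximal error.

**Remark 4.11.** Theorem 4.3 needs the subproblems to be solved exactly. Let $b=\max_{s,a}A_\pi(s,a)$, let $\pi'$ be a TV step with $\lambda=b/(2H)$, and move only to $(1-\alpha)\pi+\alpha\pi'$, where $\alpha=\min\{1,(1-\beta_0)/(2\beta_0\gamma H^2)\}$. This damped step passes the test by Lemma 3.2. The proof of Theorem 3.3 shows that it contracts the error by $1-\alpha/(2H)$, for any $\beta_0<1$.

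## 5. Conclusion

With exact subproblem solutions and unparameterized policies, the framework of [14] admits dimension-free convergence for acceptance thresholds up to order $(1-\gamma)^2$ as $\gamma\to1$, and no radius rule extends this range. The leading constant is one for the TV distance. For the KL divergence we determine the order, with constants that are not optimized.

Our positive result uses the radius rule of Algorithm 3.1 and makes no claim about the multiplicative rule of [14], whereas the lower bounds cover both. We leave open the exact critical values, and the best dependence on the number of states under a uniform initial distribution.
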